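# What the Least-Squares Spectral Radius Estimates: Dimension-Free Bounds and a Stabilizability Test for Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizability over a lossy channel depends on the spectral radius of the state matrix, which is often replaced by that of a least-squares estimate. For $N$ samples and $n$ states, the available error bound decays as $N^{-1/(2n)}$, so it says little unless $N$ is exponential in $n$. We ask what the estimate approximates before that point, and on which side it errs. For every system of bounded norm and every dimension up to a constant fraction of $N$, we show that it lies within $O(\log\log N/\log N)$ of an explicit radius, defined by the Frobenius norm of the resolvent. It can exceed the true spectral radius by a constant, but it falls below it by only $O(1/\log N)$, with a leading constant that we determine. We then give a stabilizability test that is valid in all dimensions and locate the sample size at which it starts to certify.

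## I. Introduction

A linear plant observed through a packet-drop channel can be stabilized in mean square only if the reception rate is large enough relative to the spectral radius $\rho(A)$ of its state matrix [2]. Gatsis and Pappas [3] test this condition from channel samples when the plant is known. Xu, Guo and Ferrari-Trecate [1] treat an unknown plant. They compute the least-squares estimate $\hat A$ and combine identification bounds [4] with Elsner's inequality [5] to obtain

$$|\rho(\hat A)-\rho(A)|\le(2\|A\|+f)^{1-1/n}f^{1/n},$$

where $f$ bounds $\|\hat A-A\|$ and decays as $N^{-1/2}$. For an accuracy below $\|A\|$, this requires $f$ to be exponentially small in $n$. Jordan blocks show that the exponent $1/n$ is necessary.

This leaves open what $\rho(\hat A)$ does at ordinary sample sizes. The bound is also symmetric, whereas the two errors are not equally harmful: only an underestimate can make an unstabilizable system look stabilizable.

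The error $\hat A-A$ is conditionally Gaussian, so the closest results come from random matrix theory. Small random perturbations of Jordan blocks and their direct sums are analyzed in [6], [7], and diagonal deformations in [8]. Bordenave and Capitaine [9] describe the limiting support for $A+G/\sqrt n$, where $G$ has i.i.d. entries, by an integral version of the formula used below. They also locate the outliers. They allow non-Gaussian noise, but assume limiting singular value distributions and a resolvent that is bounded after a finite-rank change. For data-driven matrices, Wormell [10] introduces a related variance-based pseudospectrum, shows that its level sets confine the estimated eigenvalues, and gives a test that is asymptotically valid in fixed dimension. To our knowledge, no earlier result locates the perturbed spectral radius from both sides for an arbitrary matrix.

We do so with an error that does not depend on the dimension, the Jordan structure or any limiting distribution (Theorems 2 and 3). We also show that the exponent $1/n$ is needed only for overestimation (Theorem 1 and Proposition 1). These results lead to a test that needs no prior bound on the plant (Theorem 4).

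Several ingredients are borrowed. Lemma 1(a) is the argument of Sankar, Spielman and Teng [11], and Lemma 1(b) is in the spirit of Anderson's rank test [12]. Subharmonicity in spectral theory goes back to Vesentini [13]. Following a resolvent along a matrix Brownian motion is standard in Hermitian problems [14], and the blow-up time in Lemma 3 has a counterpart in free probability [15]. The main new step is a three-circles argument conditioned on the event that $\rho(\hat A)$ is small.

Section II sets up the model, and Section III analyzes the estimate. Section IV presents the test, Section V gives examples and proves sharpness, and Section VI concludes.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $s_{\min}$ is the smallest singular value. The inverse of a singular matrix has norm $+\infty$. A standard Gaussian matrix has i.i.d. real $\mathcal N(0,1)$ entries. The constants $C,m_0,N_0$ are universal, and $C$ may change between occurrences. We write

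$$k_\delta=\sqrt2+\sqrt{2\log(1/\delta)}.$$

## II. Problem Formulation

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and i.i.d. noise $w_t\sim\mathcal N(0,\sigma_w^2I)$. As in [1], $\sigma_w$ is known and $(A,B)$ is not. Packets arrive independently with unknown probability $q\in(0,1)$. The necessary condition $q>1-\rho(A)^{-2}$ of [2] reads

$$\rho(A)<r_q:=(1-q)^{-1/2}.\tag{1}$$

We observe $N$ transitions $(x^{(i)},u^{(i)},x_+^{(i)})$ whose noise vectors are independent of each other and of all the regressors $(x^{(j)},u^{(j)})$. Let $\Phi$ be the Gram matrix of the regressors, assumed invertible. Let $\Psi\succ0$ be such that $\Psi^2/\sigma_w^2$ is the upper-left $n\times n$ block of $\Phi^{-1}$. Given the regressors, the rows of the least-squares error are i.i.d. $\mathcal N(0,\Psi^2)$, so

$$\hat A=A+G\Psi,\qquad G\text{ standard Gaussian}.\tag{2}$$

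The main example is the *multi-trajectory design* of [1]. One runs $N$ experiments from $x_0=0$ with i.i.d. inputs $\mathcal N(0,\sigma_u^2I)$, $\sigma_u>0$, and keeps $(x_T,u_T,x_{T+1})$ from each, where $T\ge1$. The covariance of $x_T$ is

$$\Sigma=\sum_{t=0}^{T-1}A^t(\sigma_u^2BB^\top+\sigma_w^2I)(A^t)^\top\succeq\sigma_w^2I.$$

For a matrix $X$, put $H_X(z)=\Psi(zI-X)^{-1}$. We define the *noise radius* of $A$ as

$$\rho_\Psi=\max\{|z|:\|H_A(z)\|_F\ge1\}.\tag{3}$$

The function $zH_A(z)$ is holomorphic on $|z|>\rho(A)$, including infinity. Hence $r\max_{|z|=r}\|H_A(z)\|_F$ is nonincreasing for $r>\rho(A)$. It follows that $\rho_\Psi>\rho(A)$ and that

$$\|H_A(z)\|_F\le\rho_\Psi/|z|\qquad\text{for }|z|\ge\rho_\Psi.\tag{4}$$

It also follows that for each $\eta>0$ there is a point $\lambda$, possibly an eigenvalue, with

$$|\lambda|\ge e^{-\eta}\rho_\Psi,\qquad\|H_A(\lambda)\|_F\ge e^\eta.\tag{5}$$

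We use three standard facts.

- **(F1)** [16] For a $d\times n$ standard Gaussian matrix with $d\ge n$, each of the events $\|G\|>\sqrt d+\sqrt n+t$ and $s_{\min}(G)<\sqrt d-\sqrt n-t$ has probability at most $e^{-t^2/2}$.
- **(F2)** [17] The logarithm of the norm of a holomorphic vector-valued function is subharmonic. Suppose $u$ is subharmonic and at most $u_0$ on $|z|>r$, and at most $u_1$ on $|z|=R$. Then for $r<|z|\le R$ we have $u(z)\le(1-\theta)u_0+\theta u_1$, where $\theta=\log(|z|/r)/\log(R/r)$.
- **(F3)** A continuous local martingale that starts at zero and has quadratic variation at most $v$ ever exceeds $x>0$ with probability at most $e^{-x^2/(2v)}$.

## III. Finite-Sample Behavior of the Spectral Radius Estimate

We first bound the underestimation of $\rho(A)$, and then show that $\rho(\hat A)$ tracks $\rho_\Psi$. In these two parts, probabilities are conditional on the regressors. The third part removes the conditioning for the multi-trajectory design.

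### A. Data-Dependent Bound on Underestimation

The first lemma controls the inverse of a perturbed matrix on one vector.

**Lemma 1.** Let $M\in\mathbb C^{n\times n}$, let $b\in\mathbb C^n$ be a unit vector, and let $Y=M-G$ with $G$ standard Gaussian.

(a) $\Pr(\|Y^{-1}b\|>t)\le3.2/t$ for all $t>0$.

(b) Almost surely $\|Y^{-1}b\|\ge1/(\|b^*M\|+\xi)$, where $\xi\ge0$ satisfies $\mathbb Ee^{s\xi}\le e^{\sqrt2s+s^2/2}$ for all $s\ge0$. In particular, $\Pr(\xi>k_\delta)\le\delta$.

*Proof.* The determinant of $Y$ is a nonzero polynomial in the entries of $G$, so $Y$ is almost surely invertible.

(a) First let $b$ be real, and let $v$ be a unit vector spanning $\ker(I-bb^\top)Y$. Then $\|Y^{-1}b\|=1/|b^\top Yv|$, and $v$ can be chosen independent of $b^\top G$. Given $v$, the real or the imaginary part of $b^\top Yv$ is normal with variance at least $1/2$. Thus $\Pr(\|Y^{-1}b\|>t)\le2/(\sqrt\pi t)$.

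For $b=b_1+ib_2$ with $b_1,b_2$ real, a union bound gives $4(\|b_1\|+\|b_2\|)/(\sqrt\pi t)\le3.2/t$.

(b) Let $P$ be the real orthogonal projector onto the span of $b_1,b_2$. Let $\Pi$ be the orthogonal projector onto $\ker(I-P)Y$. Then $\Pi$ has rank at most two and is independent of $PG$. The vector $x=Y^{-1}b$ satisfies $\Pi x=x$, so

$$1=b^*Mx-b^*G\Pi x\le(\|b^*M\|+\xi)\|x\|,\qquad\xi:=\|b^*G\Pi\|.$$

Given $\Pi$, the variable $\xi$ is a 1-Lipschitz function of $PG$ with second moment at most 2. Gaussian concentration gives the claim. ∎

The next lemma shows that noise cannot push the whole spectrum far inside an approximate eigenvalue.

**Lemma 2.** Let $X=A_0+G\Psi_0$ with $\Psi_0$ invertible, and suppose $s_{\min}((\lambda I-A_0)\Psi_0^{-1})\le\kappa$. Fix $\delta\in(0,1)$ and $0<L<R$. Put $k=\kappa+k_\delta$, assume $k\|\Psi_0\|<R-L$, and define

$$\omega=\frac{\log(9k/\delta)}{\log\big(9(R-L)/(\delta\|\Psi_0\|)\big)}\in(0,1).\tag{6}$$

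Then

$$\Pr\big(\|X\|\le L\ \text{ and }\ R^\omega\rho(X)^{1-\omega}<|\lambda|\big)\le\delta.$$

*Proof.* Suppose not. Then there is $r\in(0,L]$ with $R^\omega r^{1-\omega}<|\lambda|$ such that the event $\mathcal E=\{\|X\|\le L,\ \rho(X)\le r\}$ has probability greater than $\delta$. Note that $|\lambda|>r$.

Take a unit vector $b$ with $\|b^*(\lambda I-A_0)\Psi_0^{-1}\|\le\kappa$. For $|z|>r$, set

$$u(z)=\mathbb E[\log V(z)\mid\mathcal E],\qquad V(z)=\|\Psi_0(zI-X)^{-1}b\|.$$

On $\mathcal E$, the matrix $X$ ranges over a compact set whose elements have no eigenvalue in $|z|>r$. Hence $u$ is continuous and subharmonic there. Lemma 1 applies to $V(z)$ with $M=(zI-A_0)\Psi_0^{-1}$. We bound $u$ in three ways.

First, Lemma 1(a) gives $\mathbb E\log_+(\delta V(z)/3.2)\le\int_0^\infty\delta e^{-s}ds<\Pr(\mathcal E)$. Therefore, for all $|z|>r$,

$$u(z)\le\log(3.2/\delta)+1\le u_0:=\log(9/\delta).$$

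Second, for $|z|\ge R$ the norm bound in $\mathcal E$ gives

$$u(z)\le u_1:=\log\big(\|\Psi_0\|/(R-L)\big).$$

Third, Jensen's inequality with $s=\sqrt{2\log(1/\delta)}$ gives $\mathbb E[\xi\mid\mathcal E]\le s^{-1}\log(\mathbb Ee^{s\xi}/\delta)\le k_\delta$. By Lemma 1(b) and Jensen's inequality again,

$$u(\lambda)\ge-\log k.$$

Since $-\log k>u_1$, we have $|\lambda|<R$. By the choice of $r$, the number $\theta=\log(|\lambda|/r)/\log(R/r)$ exceeds $\omega$. Then (F2) gives

$$u(\lambda)<u_0-\omega(u_0-u_1)=-\log k,$$

a contradiction. ∎

**Theorem 1.** Fix $\delta\in(0,1)$ and $0<L<R$ with $k_\delta\|\Psi\|<R-L$. Let $\omega$ be given by (6) with $k=k_\delta$ and $\Psi_0=\Psi$. With probability at least $1-\delta$, either $\|\hat A\|>L$ or

$$\rho(A)\le R^\omega\rho(\hat A)^{1-\omega}\le\rho(\hat A)+\omega R.\tag{7}$$

*Proof.* Apply Lemma 2 to (2), with $\lambda$ a dominant eigenvalue of $A$ and $\kappa=0$. The second inequality follows from the weighted arithmetic–geometric mean inequality. ∎

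Theorem 1 assumes nothing about $A$, and $n$ does not appear in it. When $\|\Psi\|$ is of order $N^{-1/2}$, the exponent $\omega$ is of order $1/\log N$.

### B. Data-Dependent Two-Sided Bounds

We now add the noise continuously. Let $W_t$ be an $n\times n$ matrix of independent standard real Brownian motions, and put

$$A_t=A+W_t\Psi,\qquad0\le t\le1.$$

By (2), we may take $\hat A=A_1$. Throughout this part,

$$m\ge\max\{n,m_0\},\qquad\eta=1/\log m,\qquad\tau=\eta^{3/2}/20,$$

where $m_0$ is sufficiently large. In the application, $m=N$.

**Lemma 3.** Let $M\in\mathbb C^{n\times n}$ and $\zeta=\inf\{t\ge0:s_{\min}(M-W_t)\le1/\tau\}$. With probability at least $1-3m^{-12}$, both of the following hold.

(a) If $\|M^{-1}\|_F\ge e^\eta$, then $\zeta\le e^{-\eta}$.

(b) If $\|M^{-1}\|_F\le e^{-\eta}$ and $\|M^{-1}\|\le\eta^7$, then $\zeta>1$.

*Proof.* If $\|M^{-1}\|\ge\tau$, then $\zeta=0$, so (a) is trivial and (b) is vacuous. Otherwise, for $t\le\zeta\wedge1$ define

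$$H=(M-W_t)^{-1},\quad S=HH^*,\quad\beta=\operatorname{tr}S,\quad\phi=\operatorname{tr}S^2,$$

and note that $\|H\|\le\tau$. The Itô rules $dW\,X\,dW=X^\top dt$ and $dW\,X\,dW^\top=(\operatorname{tr}X)I\,dt$ give

$$dH=H\,dW\,H+HH^\top H\,dt,$$

$$dS=H\,dW\,S+S\,dW^\top H^*+(\beta S+HH^\top S+S\bar HH^*)\,dt.$$

Taking traces,

$$d\beta=2\operatorname{Re}\operatorname{tr}(SH\,dW)+\big(\beta^2+2\operatorname{Re}\operatorname{tr}(HH^\top S)\big)dt.$$

The martingale part has quadratic variation rate at most $4\tau^2\beta^2$, and $|\operatorname{tr}(HH^\top S)|\le\tau^2\beta$. Hence

$$\log(\beta_t/\beta_0)=I_t+Z_t,\qquad I_t=\int_0^t\beta_s\,ds,$$

where $Z$ is the sum of a drift of rate at most $4\tau^2\le\eta/2$ in absolute value and a martingale of quadratic variation rate at most $4\tau^2$. By (F3), $\sup|Z|\le\eta$ except with probability $2e^{-\eta^2/(32\tau^2)}\le2m^{-12}$. Differentiating $e^{-I_t}$ gives the identity

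$$e^{-I_t}=1-\beta_0\int_0^te^{Z_s}ds.\tag{8}$$

In case (a), $\beta_0\ge e^{2\eta}$. Positivity of (8) then forces $\zeta\wedge1\le e^{-\eta}$.

In case (b), $\beta_0\le e^{-2\eta}$, so (8) gives $e^{-I_t}\ge1-e^{-\eta}\ge\eta/2$. Now use $d\phi=2\operatorname{tr}(S\,dS)+\operatorname{tr}(dS\,dS)$. The first term has drift at most $2\beta\phi+4\tau^2\phi$. The second is at most $4\|H\|_F^2\|S\|_F^2\,dt=4\beta\phi\,dt$. The martingale part is $4\operatorname{Re}\operatorname{tr}(S^2H\,dW)$, with quadratic variation rate at most $16\tau^2\phi^2$. By Itô's formula and (F3), except with probability $m^{-12}$,

$$\log(\phi_t/\phi_0)\le6I_t+4\tau^2+1\le6\log(2/\eta)+2.$$

Since $\phi_0\le\|M^{-1}\|^2\beta_0\le\eta^{14}$, we obtain

$$\|H\|^2\le\phi_t^{1/2}\le8e\eta^4<\tau^2$$

on all of $[0,\zeta\wedge1]$. Therefore $\zeta>1$. ∎

Part (b) can be made uniform over a circle.

**Lemma 4.** Suppose $\|H_A(z)\|_F\le e^{-\eta}$ and $\|H_A(z)\|\le\eta^7$ on $|z|=r$. With probability at least $1-2m^{-2}$,

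$$\|H_{A_t}(z)\|\le2\tau\qquad\text{for all }t\le1\text{ and }|z|=r.$$

On this event, $\rho(A)$ and $\rho(\hat A)$ lie strictly on the same side of $r$.

*Proof.* Spijker's lemma [18] states that a ratio $g$ of polynomials of degree at most $n$, with no pole on a circle, maps that circle to a curve of length at most $2\pi n\max|g|$, the maximum being over the circle. Applied entrywise, it shows that $H_A$ traces a curve of length at most $2\pi n^3$. So there are at most $m^9$ points $z_j$ on the circle such that every $z$ on it satisfies $\|H_A(z)-H_A(z_j)\|\le m^{-5}$ for some $j$.

Apply Lemma 3(b) to each $M=(z_jI-A)\Psi^{-1}$, and apply Doob's inequality to $\|W_t\|_F^2$. Except with probability $3m^{-3}+m^{-2}$, we have $\|H_{A_t}(z_j)\|\le\tau$ and $\|W_t\|\le m^2$ for all $j$ and all $t\le1$.

Fix $t$, $z$ and a matching $j$. Write

$$H_j=H_{A_t}(z_j),\quad D=H_A(z)-H_A(z_j),\quad Q=I-H_A(z_j)W_t.$$

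Then $Q^{-1}=I+H_jW_t$ has norm at most $2m^2$, and $\|DW_t\|\le m^{-3}$. Hence $Q-DW_t=I-H_A(z)W_t$ has an inverse of norm at most $4m^2$, and

$$H_{A_t}(z)-H_j=(Q-DW_t)^{-1}D(I+W_tH_j)$$

has norm at most $8/m\le\tau$. The last claim follows from continuity of $t\mapsto\rho(A_t)$. ∎

We can now state the main result.

**Theorem 2.** Suppose $\|A\|\le L$ and $\|\Psi\|\le L/\sqrt m$, where $m\ge\max\{n,m_0\}$. Let $\delta\in[1/m,1)$ and $\epsilon=56L\log\log m/\log m$. With probability at least $1-\delta$,

$$\rho_\Psi-CL\,\frac{\log\log m+\log(1/\delta)}{\log m}\ \le\ \rho(\hat A)\ <\ \rho_\Psi+\epsilon,\tag{9}$$

and $\|H_{\hat A}(z)\|\le2\tau$ for all $|z|\ge\rho_\Psi+\epsilon$.

*Proof.* Dividing $A$ and $\Psi$ by $L$, we may assume $L=1$. Then $\|\Psi\|_F\le1$, so $\rho_\Psi\le2$. By (F1), $\|\hat A\|\le4$ except with probability $e^{-m/2}$.

*Upper bound.* We have $\|H_A\|\le1$ on $|z|\ge\rho_\Psi$ and $\|H_A\|\le m^{-1/2}$ on $|z|=4$. Let $r=\rho_\Psi+\epsilon\le3$. Concavity of the logarithm gives $\log(r/\rho_\Psi)/\log(4/\rho_\Psi)\ge\epsilon/4$. By (F2) and (4), on $|z|=r$,

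$$\|H_A(z)\|\le m^{-\epsilon/8}=\eta^7,\qquad\|H_A(z)\|_F\le\frac2{2+\epsilon}\le e^{-\eta}.$$

Lemma 4 gives $\rho(\hat A)<r$ and $\|H_{\hat A}\|\le2\tau$ on the circle. The maximum principle extends the latter bound to $|z|\ge r$.

*Lower bound.* Take $\lambda$ as in (5), and apply Lemma 3(a) to $M=(\lambda I-A)\Psi^{-1}$. Except with probability $3m^{-12}$, we have $\zeta\le e^{-\eta}\le1-\eta/2$.

Condition on the path up to such a time $\zeta$. By the strong Markov property,

$$\hat A=A_\zeta+G'\Psi_0,\qquad\Psi_0=\sqrt{1-\zeta}\,\Psi,$$

with $G'$ standard Gaussian. By the definition of $\zeta$,

$$s_{\min}\big((\lambda I-A_\zeta)\Psi_0^{-1}\big)\le\frac{\sqrt{2/\eta}}\tau\le29\log^2m.$$

Apply Lemma 2 with the radii $4$ and $5$ and failure probability $\delta/2$. Here $k\le30\log^2m$ and $\|\Psi_0\|\le m^{-1/2}$, so the lemma applies, with

$$\omega\le\frac{2\log(540\log^2m/\delta)}{\log m}.$$

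Outside the exceptional events, $|\lambda|\le\rho(\hat A)+5\omega$. Also $\rho_\Psi\le|\lambda|+2\eta$ by (5). This proves the lower bound.

The total failure probability is at most $\delta/2+e^{-m/2}+2m^{-2}+3m^{-12}\le\delta$. ∎

**Remark 1.** Theorem 2 is a statement about Gaussian perturbations in general. For example, for any sequence of real $n\times n$ matrices $A^{(n)}$ of bounded norm,

$$\rho\big(A^{(n)}+G/\sqrt n\big)-\max\Big\{|z|:\tfrac1n\|(zI-A^{(n)})^{-1}\|_F^2\ge1\Big\}\longrightarrow0$$

in probability. The same formula covers the edge of the bulk, isolated outliers, and eigenvalues created by non-normality.

### C. Data-Independent Bounds

For the multi-trajectory design, define

$$N^*(r)=n+p+\sigma_w^2\max_{|z|=r}\big\|\Sigma^{-1/2}(zI-A)^{-1}\big\|_F^2.\tag{10}$$

This function is strictly decreasing for $r>\rho(A)$. Let $\bar\rho_N>\rho(A)$ solve $N^*(\bar\rho_N)=N$. Equivalently, $\bar\rho_N$ is the noise radius for $\bar\Psi=\sigma_w\nu^{-1/2}\Sigma^{-1/2}$, where $\nu=N-n-p$.

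**Theorem 3.** Let $N\ge\max\{2(n+p),N_0\}$ and $\delta\in[2/N,1)$. For every $A$, $B$ and $T$, each of the following holds with probability at least $1-\delta$:

$$|\rho(\hat A)-\bar\rho_N|\le e_N:=C(1+\|A\|)\frac{\log\log N+\log(1/\delta)}{\log N},\tag{11}$$

$$\rho(A)\le\rho(\hat A)+C(1+\|A\|)\frac{\log(2/\delta)}{\log N}.\tag{12}$$

*Proof.* Since $x_T$ and $u_T$ are independent, the Schur complement formula gives

$$\Psi^2=\sigma_w^2\Sigma^{-1/2}\mathcal W^{-1}\Sigma^{-1/2},$$

where $\mathcal W$ is a standard $n\times n$ Wishart matrix with $N-p$ degrees of freedom. We have $N-p\ge\max\{2n,N/2\}$. By (F1), except with probability $e^{-N/200}$,

$$\mathcal W\succeq(N/100)I,\qquad\text{and hence}\qquad\|\Psi\|\le10/\sqrt N.\tag{13}$$

Set $L=\max\{\|A\|,10\}$. Given (13), we have $\|\hat A\|\le4L$ except with probability $e^{-N/2}$. Theorem 1 with the radii $4L$ and $5L$ and failure probability $\delta/2$ then gives (12).

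Theorem 2 also applies, with $m=N$ and failure probability $\delta/2$. It remains to compare $\rho_\Psi$ with $\bar\rho_N$. For $z$ outside the spectrum of $A$, let

$$\Gamma(z)=\|H_A(z)\|_F^2\big/\|\bar\Psi(zI-A)^{-1}\|_F^2.$$

Diagonalize the real part of $\Sigma^{-1/2}(zI-A)^{-1}(zI-A)^{-*}\Sigma^{-1/2}$. This writes $\Gamma(z)$ as a convex combination of variables $\nu a^\top\mathcal W^{-1}a$, with $a$ a fixed real unit vector. Each has the law of $\nu/\chi^2_{\nu+1}$ [19, Ch. 3]. By convexity, $\mathbb E|\Gamma(z)-1|^4\le C/N^2$.

Take $\lambda$ as in (5) for $\bar\Psi$, with $\eta=1/\log N$. If $\lambda$ is an eigenvalue, or if $\Gamma(\lambda)\ge e^{-2\eta}$, then $\rho_\Psi\ge e^{-\eta}\bar\rho_N$. This fails with probability at most $C\eta^{-4}N^{-2}$.

Next, let $\Delta$ be the average of $|\Gamma-1|$ over $|z|=\bar\rho_N$. Then $\Delta\le\eta^2/3$ except with probability $C\eta^{-8}N^{-2}$. The function $\|zH_A(z)\|_F^2$ is subharmonic outside this circle, including infinity, and is at most $\bar\rho_N^2\Gamma$ on it. For $|z|\ge e^\eta\bar\rho_N$, the Poisson kernel is at most $3/\eta$. Therefore

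$$\|H_A(z)\|_F^2\le e^{-2\eta}(1+3\Delta/\eta)<1,$$

so $\rho_\Psi\le e^\eta\bar\rho_N$.

Finally, $\|\bar\Psi\|_F\le1$ gives $\bar\rho_N\le1+\|A\|$. Hence $|\rho_\Psi-\bar\rho_N|\le2\eta(1+\|A\|)$. The exceptional events involving $\mathcal W$ have total probability at most $1/N\le\delta/2$, which proves (11). ∎

Theorem 3 gives the sample complexity of the plug-in estimate for each individual plant.

**Corollary 1.** Under the assumptions of Theorem 3, let $r>\rho(A)+e_N$. With probability at least $1-\delta$,

$$N>N^*(r-e_N)\ \Rightarrow\ \rho(\hat A)<r,\qquad\quad N<N^*(r+e_N)\ \Rightarrow\ \rho(\hat A)>r.$$

*Proof.* The hypotheses are equivalent to $\bar\rho_N<r-e_N$ and $\bar\rho_N>r+e_N$, respectively. Apply (11). ∎

## IV. Stabilizability Test for NCSs

Suppose we also observe $N_q$ reception indicators, independent of the plant data, with mean $\hat q$. As in [1], [3], put $f_q=\sqrt{\log(2/\delta_q)/(2N_q)}$ and

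$$r_-=(1-\hat q+f_q)^{-1/2},\qquad r_+=(1-\hat q-f_q)^{-1/2},$$

with $r_+=\infty$ if $\hat q+f_q\ge1$. By Hoeffding's inequality, $r_-\le r_q\le r_+$ with probability at least $1-\delta_q$.

Call a radius $r$ *certified* if

$$k_\delta\max_{|z|=r}\|H_{\hat A}(z)\|<1.\tag{14}$$

This is a peak-gain computation on known matrices. A small-gain argument would need a bound on $\|G\|$, about $2\sqrt n$, in place of $k_\delta$. The next lemma shows that this factor is unnecessary.

**Lemma 5.** Fix $r>0$. With probability at most $\delta$, the radius $r$ is certified and lies in the closed interval between $\rho(A)$ and $\rho(\hat A)$.

*Proof.* Let $\zeta$ be the first time at which $A_t$ has an eigenvalue on $|z|=r$. If $r$ lies in the stated interval, then $\zeta\le1$ by continuity. If $\zeta=1$, then $r$ is not certified.

On $\{\zeta<1\}$, condition on the path up to $\zeta$. Choose measurably such an eigenvalue $z_0$ and a unit left eigenvector $b$ of $A_\zeta$. Then

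$$(z_0I-\hat A)\Psi^{-1}=\sqrt{1-\zeta}\,(M-G'),$$

where $b^*M=0$ and $G'$ is standard Gaussian. Lemma 1(b) gives $\|H_{\hat A}(z_0)\|\ge1/\xi$. Thus (14) requires $\xi>k_\delta$, which has conditional probability at most $\delta$. ∎

**Algorithm 1 (stabilizability test).**

1. Compute $\hat A$, $\Psi$, $r_-$ and $r_+$.
2. If $\rho(\hat A)<r_-$ and $r_-$ is certified, report that (1) holds.
3. If $\rho(\hat A)>r_+$ and $r_+$ is certified, report that (1) fails.
4. Otherwise, report no decision.

**Theorem 4.** For all $A$, $B$, $q$, $n$ and $N$ with $\Phi$ invertible, Algorithm 1 makes a false report with probability at most $\delta+\delta_q$.

Under the assumptions of Theorem 3, and given the channel data, each of the following holds with probability at least $1-\delta$.

(a) If $\bar\rho_N+e_N<r_-$, the algorithm reports that (1) holds.

(b) If $\bar\rho_N-e_N>r_-$, it does not report that (1) holds.

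(c) If $\rho(A)>r_+$ and $N\ge100N^*(r_+)\log^{14}N$, it reports that (1) fails.

*Proof.* Condition on channel data with $r_-\le r_q\le r_+$. If (1) fails, a false report requires a certified $r_-$ with $\rho(\hat A)<r_-\le\rho(A)$. If (1) holds, it requires a certified $r_+$ with $\rho(A)<r_+<\rho(\hat A)$. In either case, Lemma 5 bounds the probability by $\delta$.

For the remaining claims, take $m=N$ and note that $2\tau k_\delta<1$. In (a), with $C$ in $e_N$ large enough, the proof of Theorem 3 gives $r_-\ge\rho_\Psi+\epsilon$. Theorem 2 then shows that $\rho(\hat A)<r_-$ and that $r_-$ is certified. Claim (b) follows from (11). In (c), the first part of (13) gives $\|H_A\|_F\le\eta^7$ on $|z|=r_+$, so Lemma 4 applies. ∎

For a plant with $\rho(A)<r_-$, the test therefore starts to certify at $N=N^*(r_-)$, up to a shift of $e_N$ in the radius. By Corollary 1, the bare comparison $\rho(\hat A)<r_-$ starts to succeed at the same point. To this accuracy, the error guarantee costs no additional plant data.

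## V. Examples

The examples here are analytical. We take $T=1$, $B=I$ and $\sigma_u=\sigma_w$, so that $p=n$ and $\Sigma=2\sigma_w^2I$.

For a single nonzero mode, $A=\operatorname{diag}(\lambda,0,\dots,0)$ with $0<\lambda<r$, formula (10) gives

$$N^*(r)=2n+\frac1{2(r-\lambda)^2}+\frac{n-1}{2r^2}.$$

This is linear in $n$, whereas the bound of [1] requires exponentially many samples for an accuracy $r-\lambda<\lambda$.

Now let $J$ be the matrix with ones on the superdiagonal, and let $A=\ell J$ with $\ell>0$. The corner entry of the resolvent gives $\bar\rho_N\ge\ell(2\ell^2N)^{-1/(2n)}$. If $N\ge4n$ and $\log N=o(n)$, then $\rho(\hat A)\ge\ell-o(1)$ with high probability, although $\rho(A)=0$. So (12) has no counterpart for overestimation.

Finally, we examine sharpness. Fix $0<\lambda<L$ and $\delta$, and suppose $\|A\|\le L$, $\rho(A)=\lambda$ and $n+p=o(N)$. Inequality (7) is equivalent to $\log(\lambda/\rho(\hat A))\le\frac\omega{1-\omega}\log(R/\lambda)$. Choose the two radii in Theorem 1 to decrease slowly to $L$, and use (13) and (F1). With probability at least $1-\delta-o(1)$,

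$$\lambda-\rho(\hat A)\le(c_*+o(1))\frac{\log(9k_\delta/\delta)}{\log N},\qquad c_*=2\lambda\log(L/\lambda).\tag{15}$$

**Proposition 1.** For each $0<c<c_*$, there are $c'>0$ and matrices $A$ of size $n=O(\log N)$, with $\|A\|\le L$ and $\rho(A)=\lambda$, such that $\Pr(\rho(\hat A)\ge\lambda)\ge1/2$ and

$$\liminf_{N\to\infty}\Pr\Big(\rho(\hat A)\le\lambda-\frac{ct}{\log N}\Big)\ge c'e^{-t}\qquad\text{for all }t>0.$$

*Proof.* Choose $a\in(0,\lambda)$ so small that $\mu=\lambda-a$ and $\ell=L-a$ satisfy $2\mu\log(\ell/\mu)>c$. Put $\sigma=(2N)^{-1/2}$, and let $n$ be the largest integer with $\alpha:=\mu^n/\ell^{n-1}\ge\sigma$. Then $\mu/\ell<\sigma/\alpha\le1$ and $n\sim\log N/(2\log(\ell/\mu))$.

Let $E_{n1}$ be the matrix unit in position $(n,1)$, and set

$$A=aI+\ell J+\alpha E_{n1}.$$

Its eigenvalues are $a+\mu e^{2\pi ij/n}$, so $\rho(A)=\lambda$. Also $\|A\|\le a+\ell=L$.

Let $b$ be a real unit left eigenvector for $\lambda$. Replacing $G$ by $(I-2bb^\top)G$ preserves its law and changes the sign of $\det(\lambda I-\hat A)$. When this determinant is nonpositive, $\hat A$ has a real eigenvalue at least $\lambda$. This proves the first claim.

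For the second claim, write $\hat A=aI+\ell J+D$ with $D=\alpha E_{n1}+G\Psi$. Using $O_P$ and $o_P$ for bounds in probability, (F1) gives $\|\Psi/\sigma-I\|=O_P(\sqrt{n/N})$ and $\|D\|=O_P(\alpha\sqrt n)$.

Fix $\mu'\in(\mu,\ell)$. Uniformly over $|w|\ge\mu'$,

$$\|(wI-\ell J)^{-1}D\|=O_P\big(n^{3/2}(\mu/\mu')^n\big).$$

So, with probability tending to one, every eigenvalue $a+w$ of $\hat A$ has $|w|<\mu'$.

For $0<|w|<\mu'$, we have

$$(wI-\ell J)^{-1}=\ell^{n-1}w^{-n}yv^\top-K,\qquad y_i=(w/\ell)^{i-1},\quad v_j=(w/\ell)^{n-j}.$$

Here $K$ is strictly lower triangular with $K_{ij}=\ell^{-1}(w/\ell)^{i-j-1}$, so $\|K\|\le1/(\ell-\mu')$. By the matrix determinant lemma, $a+w$ is an eigenvalue exactly when

$$(w/\mu)^n=\alpha^{-1}v^\top D(I+KD)^{-1}y=1+\frac\sigma\alpha g(w)+o_P(1),\tag{16}$$

where $g(w)=v^\top Gy$ and the error is uniform in $w$. The entries of $y$ and $v$ decay geometrically, so $g$ and $g'$ are $O_P(1)$ uniformly on $|w|\le\mu'$. Moreover, $g(\mu)$ is centered normal with variance between $1$ and $(1-\mu^2/\ell^2)^{-2}$.

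By (16), every eigenvalue has $|w|\le\mu+O_P(1/n)$. Suppose one of them satisfies $|a+w|>\lambda-\mu t/n$. Then $|w|>\mu(1-t/n)$, and the identity

$$|a+w|^2=(a+|w|)^2-2a|w|(1-\cos\arg w)$$

forces $w=\mu+O_P(n^{-1/2})$. Hence (16) gives $|1+(\sigma/\alpha)g(\mu)|\ge e^{-t}-o_P(1)$.

The event $|1+(\sigma/\alpha)g(\mu)|\le e^{-t}/2$ has probability at least $c'e^{-t}$. Up to vanishing probability, it therefore implies $\rho(\hat A)\le\lambda-\mu t/n$. Since $\mu/n>c/\log N$ for large $N$, the claim follows. ∎

Since $\log(9k_\delta/\delta)\sim\log(1/\delta)$ as $\delta\to0$, the constant $c_*$ in (15) cannot be lowered. Proposition 1 also shows that $\rho(\hat A)$ can fluctuate on the scale $1/\log N$. So no deterministic centering improves the rate in (11) by more than the factor $\log\log N$.

## VI. Conclusion

In every dimension up to a constant fraction of the sample size, the least-squares spectral radius estimates the noise radius (3) of the plant. It can overestimate $\rho(A)$ by a constant, but underestimates it by only $O(1/\log N)$. The same analysis gives a stabilizability test with an explicit, dimension-free error guarantee.

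The constants in Theorems 2 and 3 are large and have not been optimized, and we do not know whether the factor $\log\log N$ is necessary. The threshold $N^*$ is established for the plug-in estimate and Algorithm 1, not for all tests. The proofs also require Gaussian noise independent of the regressors, so they do not cover regression on all transitions of a trajectory.
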